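# Mixability and Stochastic Mixability: A Short Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixability and stochastic mixability are conditions for fast learning, the first for individual sequences and the second for random data. Van Erven, Grünwald, Reid and Williamson showed that, under two regularity conditions on the loss, they coincide when the model contains every predictor. We give a self-contained proof of this theorem, for arbitrary outcome spaces and unbounded losses, that takes one paragraph in each direction. One direction follows from $(1+r/n)^n\to e^r$. The other follows from $\ln t\le t-1$ and the connectedness of an interval. We also recover their mixture characterization of stochastic mixability, and prove their theorem on the margin condition after adding a missing uniqueness requirement.

## 1 Introduction

In *sequential prediction*, a loss is called *mixable* [2] if every exponential mixture of predictions can be matched by a single prediction, on all outcomes at once. In *statistical learning*, one instead fixes a distribution of the data. *Stochastic mixability* then asks that the best predictor beat each competitor in the sense of an exponential moment.

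Van Erven, Grünwald, Reid and Williamson [1] introduced the second notion as the statistical counterpart of the first. The result that makes this correspondence exact, which we take as their main theorem, is their Theorem 5: a sufficiently regular loss is $\eta$-mixable precisely when the full model is $\eta$-stochastically mixable under every distribution.

**The Existing Proof** In one direction, [1] differentiates an expected mixture loss under the expectation sign. The other direction is longer and goes by contradiction:

1. A quoted characterization of mixability as convexity reduces the problem to a mixture of two predictions.
2. An extremal multiple of this mixture is constructed, and is shown to be feasible, to differ from the mixture, and to be a boundary point.
3. A distribution built from this point is shown to violate a second characterization, Theorem 2 of [1], which has its own differentiation argument.

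**Our Contribution** **(a)** We prove the theorem directly from the definitions, with neither characterization, no derivatives and no extremal point. The complete argument consists of Lemmas 2 and 3. **(b)** Theorem 2 of [1] becomes a by-product of the proof instead of an input.

We add two complements, on which (a) does not depend. **(c)** One of the regularity conditions, pre-supportability, can be dropped for finitely many outcomes, but not in general. **(d)** Theorem 8 of [1], on the margin condition, fails as stated when risk minimizers are not unique. We prove a corrected version with the same constant.

**Outline** Definitions are in §2, and (a) and (b) are proved in §3. The complements are stated in §4 and §5, with proofs in Appendix A. In §6 we say which ideas come from earlier work.

## 2 The Two Notions of Mixability

Let $\ell\colon\mathcal Y\times\mathcal A\to[0,\infty]$ be a measurable loss, with outcomes in $\mathcal Y$ and predictions in $\mathcal A$, and fix $\eta>0$. We use the conventions $e^{-\infty}=0$ and $\ln 0=-\infty$. In a countable space, all subsets are measurable.

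### 2.1 Mixability

Write $p_a(y)=e^{-\eta\ell(y,a)}$. Let $\mathcal U$ be the space of measurable functions $\mathcal Y\to[0,1]$ with the supremum distance. The set of *pseudo-likelihoods*, written $e^{-\eta\mathcal S}$ in [1], is

$$\Phi=\{p\in\mathcal U\mid p\le p_a\text{ for some }a\in\mathcal A\}.$$

A *mixture* is a function $q=\int p_a\,\pi(\mathrm da)\in\mathcal U$, where $\pi$ is any distribution on $\mathcal A$.

**Definition 1 (Mixability).** The loss $\ell$ is *$\eta$-mixable* if every mixture belongs to $\Phi$.

### 2.2 Stochastic Mixability

Let $(X,Y)$ have distribution $P^*$ on $\mathcal X\times\mathcal Y$, and let $\mathcal F$ be a set of measurable predictors $f\colon\mathcal X\to\mathcal A$. Write $p_f$ for the random variable $e^{-\eta\ell(Y,f(X))}$, so that the risk of $f$ is $-\frac1\eta\mathbf E[\ln p_f]$.

We keep the standing assumption of [1, §2.2]: for each model and distribution under consideration, the minimal risk is finite and attained. For a minimizer $f^*$, the expectation $\mathbf E[\ln p_{f^*}]$ is therefore finite, and $p_{f^*}>0$ almost surely.

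**Definition 2 (Stochastic Mixability).** The triple $(\ell,\mathcal F,P^*)$ is *$\eta$-stochastically mixable* if some risk minimizer $f^*\in\mathcal F$ satisfies

$$\mathbf E[p_f/p_{f^*}]\le1\qquad\text{for all }f\in\mathcal F.\tag{1}$$

The pair $(\ell,\mathcal F)$ is *$\eta$-stochastically mixable* if this holds for every $P^*$.

Restricting $f^*$ to minimizers loses nothing, since by Jensen's inequality only a minimizer can satisfy (1).

## 3 Why the Two Notions Agree for the Full Model

Let $\mathcal F_{\rm full}$ consist of all functions $\mathcal X\to\mathcal A$. A distribution $P$ on $\mathcal Y$ *supports* $p\in\mathcal U$ if

$$\mathbf E_P[\ln p]\ge\mathbf E_P[\ln p']\qquad\text{for all }p'\in\Phi.$$

We call a closed $\Phi$ *pre-supportable* if each point of its boundary in $\mathcal U$ is supported by some distribution.

*Remark 1.* The definition printed in [1] asks this of every point of $\Phi$, although the proof there uses it only at a boundary point. Our hypothesis is weaker, so Theorem 1 covers both readings. The boundary reading is the useful one: a distribution supporting $0\in\Phi$ would give every prediction infinite risk.

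**Theorem 1** ([1, Theorem 5])**.** *Let $\mathcal X$ be countable, let $\eta>0$, and let $\Phi$ be closed and pre-supportable. Then $\ell$ is $\eta$-mixable if and only if $(\ell,\mathcal F_{\rm full})$ is $\eta$-stochastically mixable.*

The two implications are the next two lemmas.

**Lemma 2.** *If $\mathcal X$ is countable and $\ell$ is $\eta$-mixable, then $(\ell,\mathcal F_{\rm full})$ is $\eta$-stochastically mixable.*

*Proof.* Fix $P^*$, a risk minimizer $f^*$ and any predictor $f$, and put $R=p_f/p_{f^*}$. For each $n\ge1$, applying mixability at every $x$ gives a $g\in\mathcal F_{\rm full}$ with

$$p_g\ \ge\ \frac{n\,p_{f^*}+p_f}{n+1}\ =\ p_{f^*}\,\frac{1+R/n}{1+1/n}\qquad\text{almost surely}.$$

Since $\mathbf E[\ln p_g]\le\mathbf E[\ln p_{f^*}]$, taking expected logarithms yields

$$\mathbf E\big[n\ln(1+R/n)\big]\le n\ln(1+1/n)\le1.\tag{2}$$

The integrand is nonnegative and tends to $R$, so $\mathbf E[R]\le1$ by Fatou's lemma. □

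**Lemma 3.** *If $\Phi$ is closed and pre-supportable and $(\ell,\mathcal F_{\rm full})$ is $\eta$-stochastically mixable, then $\ell$ is $\eta$-mixable.*

*Proof.* Let $q$ be a mixture and $P$ any distribution on $\mathcal Y$. Applying (1) with $X$ constant and $Y\sim P$ gives a prediction $a$ of finite risk such that

$$\mathbf E_P[p_b/p_a]\le1\qquad\text{for all }b\in\mathcal A.\tag{3}$$

Integrating over $b$ gives $\mathbf E_P[q/p_a]\le1$. Hence, for $0\le\alpha<1$, the inequality $\ln t\le t-1$ gives

$$\mathbf E_P[\ln(\alpha q)]-\mathbf E_P[\ln p_a]\ \le\ \alpha\,\mathbf E_P[q/p_a]-1\ <\ 0.$$

So no distribution supports $\alpha q$, and the segment $\{\alpha q\mid0\le\alpha<1\}$ misses the boundary of $\Phi$. This segment is connected and contains $0\in\Phi$, so it lies in $\Phi$. Since $\Phi$ is closed, $q\in\Phi$. □

This proves Theorem 1. The same two computations also characterize stochastic mixability for any model and any $\mathcal X$.

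**Corollary 4** ([1, Theorem 2])**.** *The triple $(\ell,\mathcal F,P^*)$ is $\eta$-stochastically mixable if and only if*

$$\mathbf E\Big[\ln\int p_f\,\pi(\mathrm df)\Big]\le\max_{f\in\mathcal F}\mathbf E[\ln p_f]\qquad\text{for all distributions $\pi$ on }\mathcal F.\tag{4}$$

*Proof.* Integrating (1) against $\pi$ and using $\ln t\le t-1$ gives (4). Conversely, (4) with $\pi=(n\delta_{f^*}+\delta_f)/(n+1)$ gives (2), and Fatou's lemma gives (1). □

## 4 When Pre-supportability Is Needed

Pre-supportability can fail even for two outcomes. For the $0/1$-loss, $(e^{-\eta},e^{-\eta})$ is a boundary point of $\Phi$ that no distribution supports. The next result covers such cases.

**Proposition 5.** *If $\mathcal Y$ is finite, Theorem 1 holds without pre-supportability.*

For general $\mathcal Y$, closedness alone is not enough.

**Example 1.** Let $\mathcal Y=[0,1]$, let predictions be sequences $a=(a_1,a_2,\dots)$ in $[0,1]$, and set

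$$\ell(y,a)=\sup_{k\ge1}\,(1-1/k)\,\mathbf 1\{a_k=y\}.$$

Then $p\le p_a$ holds exactly when $p(a_k)\le e^{-\eta(1-1/k)}$ for all $k$. Hence $\Phi=\{p\in\mathcal U\mid\inf p\le e^{-\eta}\}$, which is closed.

Under any $P^*$, some value $y_0$ of $Y$ has probability zero. Always predicting $(y_0,y_0,\dots)$ gives zero loss almost surely, so (1) holds. But the equal mixture of the predictions $(0,0,\dots)$ and $(1,1,\dots)$ has infimum $(1+e^{-\eta})/2>e^{-\eta}$, so $\ell$ is not $\eta$-mixable.

## 5 The Margin Condition

Fix $\mathcal F$, $P^*$ and a risk minimizer $f^*$, and let

$$Z_f=\ell(Y,f(X))-\ell(Y,f^*(X)),\qquad d_f=\mathbf E[Z_f],\qquad v_f=\mathbf E[Z_f^2].$$

The *margin condition* with exponent $\kappa\ge1$ requires a constant $c_0>0$ such that

$$c_0v_f^\kappa\le d_f\qquad\text{for all }f\in\mathcal F.\tag{5}$$

Put $\mathcal F_\epsilon=\{f^*\}\cup\{f\in\mathcal F\mid d_f\ge\epsilon\}$.

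**Theorem 6** ([1, Theorem 8], corrected)**.** *Let $\ell$ take values in $[0,V]$, where $0<V<\infty$. The margin condition with exponent $\kappa$ holds if and only if both of the following hold:*

*(i) for some $C>0$ and all $\epsilon>0$, the triple $(\ell,\mathcal F_\epsilon,P^*)$ is $C\epsilon^{(\kappa-1)/\kappa}$-stochastically mixable;*

*(ii) $Z_f=0$ almost surely whenever $d_f=0$.*

*Given (5), one may take $C=\min\Big\{\dfrac{V^2c_0^{1/\kappa}}{e^V-V-1},\ V^{-(\kappa-1)/\kappa}\Big\}$.*

The statement in [1] omits (ii), but it is needed.

**Example 2.** Take the $0/1$-loss, let $Y$ be a fair coin, and let $\mathcal F$ consist of the two constant classifiers $f^*$ and $f$. Then $d_f=0$ and $v_f=1$, so (5) fails. Yet $\mathcal F_\epsilon=\{f^*\}$ for all $\epsilon>0$, so (i) holds.

## 6 Discussion — Related Work

The statements in (a) and (b) are due to Van Erven *et al.* [1]. Their Theorem 5 extends results of Chernov *et al.* [3] for finite $\mathcal Y$, where the passage from (3) to mixability rests on a continuity assumption and Levin's lemma. The later paper [4] calls (1) the *central condition*. It relates (1) to a generalization of mixability through intermediate conditions and a minimax assumption, and it notes that (1) implies (4) trivially.

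Lemma 2 is an instance of the known principle that log-optimality bounds expected ratios by one; see Li [5] and Cover and Thomas [6, Theorem 16.2.2]. Proving this principle by Fatou's lemma is also known, for example from Larsson, Ramdas and Ruf [7, Proposition 2.4]. Our only change is the normalization in (2), which makes the integrand nonnegative.

The main saving is in Lemma 3. Scaling a mixture along the ray $\alpha q$ is an idea from [1, Lemma 7], where it serves to locate a boundary point and build a counterexample from it. We observe instead that one inequality keeps the whole segment off the boundary, so no point has to be located. That inequality holds for an arbitrary mixture, which also removes the appeal to the convexity characterization of mixability.

For (c), the closest results we know are those of [3]. The last step of our proof of Proposition 5 is the usual uniqueness argument for log-optimal elements (see [7, §2]). For (d), the second-order bounds on the exponential are the same as in [1, Lemma 10], and we claim no new method. The relevance of unique minimizers is noted in [4, 8], and [4, §5] proves a version of the equivalence that allows slack in (1).

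## A Additional Material: Proofs of the Complements

### A.1 Proof of Proposition 5

*Proof.* By Lemma 2, it suffices to assume stochastic mixability and show that each mixture $q\ne0$ lies in $\Phi$. The set $\Phi\subset\mathbb R^{\mathcal Y}$ is compact, so its convex hull $K$ is compact and contains $q$.

Fix $0\le\alpha<1$, let $\mathcal Y_0=\{y\mid q(y)>0\}$, and choose $r\in K$ to maximize

$$\prod_{y\in\mathcal Y_0}\max\{r(y)-\alpha q(y),\,0\}.$$

The product is positive at $q$, so $r>\alpha q$ on $\mathcal Y_0$. Its logarithm has nonpositive derivative at $r$ in the direction of any $p\in K$:

$$\sum_{y\in\mathcal Y_0}\frac{p(y)-r(y)}{r(y)-\alpha q(y)}\le0.$$

This says that $\mathbf E_P[p/r]\le1$ for all $p\in K$, where $P$ is the distribution on $\mathcal Y_0$ proportional to $r/(r-\alpha q)$.

Let $a$ satisfy (3) for this $P$. Since $r$ lies below a mixture, $\mathbf E_P[r/p_a]\le1$, and therefore $\mathbf E_P[p_a/r+r/p_a]\le2$. But $t+1/t>2$ for positive $t\ne1$, and $P$ gives positive mass to every point of $\mathcal Y_0$. Hence $p_a=r$ on $\mathcal Y_0$. It follows that $\alpha q\le p_a$ on all of $\mathcal Y$, so $\alpha q\in\Phi$. Letting $\alpha\uparrow1$ gives $q\in\Phi$. □

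### A.2 Proof of Theorem 6

*Proof.* Put $\beta=1/\kappa$ and $\phi(b)=(e^b-b-1)/b^2$. For $b>0$ and $|u|\le b$,

$$1-u+\tfrac12e^{-b}u^2\ \le\ e^{-u}\ \le\ 1-u+\phi(b)u^2.\tag{6}$$

The lower bound is Taylor's theorem. The upper bound follows by bounding the exponential series term by term.

*(Only if)* Assume (5). Then (ii) is immediate. For (i), take the stated $C$, set $\eta=C\epsilon^{1-\beta}$, and let $f\in\mathcal F_\epsilon\setminus\{f^*\}$. Since $\epsilon\le d_f\le V$, the choice of $C$ gives $\eta\le1$ and

$$\eta\,\phi(V)\,v_f\le c_0^\beta\,d_f^{1-\beta}\,(d_f/c_0)^\beta=d_f.$$

The upper bound in (6), with $b=V$, now gives $\mathbf E[e^{-\eta Z_f}]\le1-\eta d_f+\eta^2\phi(V)v_f\le1$.

*(If)* When $d_f=0$, (ii) gives the inequality in (5) for any $c_0$. When $d_f>0$, apply (i) with $\epsilon=d_f$, noting that $f^*$ is the only risk minimizer in $\mathcal F_\epsilon$. Then $\eta=Cd_f^{1-\beta}$ and $|\eta Z_f|\le b:=CV^{2-\beta}$, so the lower bound in (6) gives

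$$1\ge\mathbf E[e^{-\eta Z_f}]\ge1-\eta d_f+\tfrac12e^{-b}\eta^2v_f.$$

Hence $\frac12Ce^{-b}v_f\le d_f^\beta$, which is (5) with $c_0=(Ce^{-b}/2)^\kappa$. □
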